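# Optimal Finite Reservoirs: Reducing Stable Recursive Kernels at the Principal Component Bound

Claude

*Autonomous unpublished manuscript*

**A recursive kernel describes an echo state network with infinitely many neurons. If its state is replaced by $n$ features, the smallest possible error in operator norm is the $(n+1)$th eigenvalue of the kernel. Principal components attain this error, but they need not form a recurrent system of the same kind. In this letter, we prove that an $n$-dimensional reservoir with fixed weights and fading memory attains it exactly. This holds for recursions given by power series with positive semidefinite coefficients, on or inside the edge of stability, and for any finite time series or any stationary input on which the kernel has finite trace. The linear, polynomial, and gaussian kernels are of this type, as is the arcsine kernel with one auxiliary scalar. Strictly inside the edge, the reservoir can be built from neurons that use the kernel's own nonlinearity. Their number is at most a constant times the effective dimension times the memory time. For finite series, we give a geometrically convergent construction under a stronger stability condition, and a slightly suboptimal one throughout the stable regime. Beyond the edge of stability, the theorem fails.**

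## 1 Introduction

An echo state network (ESN) is a fixed recurrent network, the reservoir, with a trained linear readout (Jaeger, 2001). There are two ways to obtain the reservoir. One is to draw it at random. The other is to adapt it to unlabeled input, for which many heuristics exist (Lukoševičius & Jaeger, 2009). For the second approach, we would like to know how good a reservoir of a given size can be.

Hermans and Schrauwen (2012) supplied a standard of comparison. They described an infinite ESN by a recursive kernel and interpreted random reservoirs as Monte Carlo samples of it. Dong, Ohana, Rafayelyan, and Krzakala (2020) proved the corresponding rate $N^{-1/2}$ for $N$ neurons whose weights are redrawn at each step. Hermans and Schrauwen closed by proposing a data-dependent alternative: a principal component, or Nyström, approximation of the infinite state that is itself a finite reservoir.

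Without recurrence, such approximations are well understood (Williams & Seeger, 2001; Bach, 2013; Musco & Musco, 2017; Dolbeault, Krieg, & Ullrich, 2023). Recurrence adds a constraint. The leading components at one time step depend on all components at the previous one, whereas a reservoir can use only what it has kept. Chen, Jacob, and Mairal (2019) derived recurrent networks from Nyström approximations of string kernels, and nonlinear systems can be reduced by balancing (Scherpen, 1993), but these methods are not known to be optimal.

We show that for stable recursive kernels, the constraint costs nothing. With $n$ state variables, a reservoir can match the worst-case readout error of the best $n$ functions of the entire input history. There is no constant factor, and the memory time of the kernel plays no role. The same theorem gives optimal reductions of nonexpansive polynomial systems, under a bound on their coefficient norms.

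The closest earlier results concern systems that are linear in the state. Adamjan, Arov, and Krein (1971) proved that a Hankel operator has a best rank-$n$ approximation that is again Hankel, which is the basis of optimal linear model reduction (Glover, 1984). Fisher and Micchelli (1980) obtained a related description of widths of Hardy classes. Treil and Volberg (1994) proved theorems of this kind by a fixed-point argument. Popescu (2003) extended them to several noncommuting shifts, with a proof whose nonconstructive nature is discussed by Lacroce, Panangaden, and Rabusseau (2022). We borrow the idea of seeking a fixed point among the objects allowed by an indefinite quadratic form. What is new, to our knowledge, is the treatment of recursions that are nonlinear in the state, their realization by few neurons, and the convergent construction.

Sections 2 and 3 introduce recursive kernels and their finite reservoirs. Section 4 proves the main theorem and counts neurons. In section 5, we examine the stability condition and construct the reservoirs. Section 6 gives applications, and section 7 concludes.

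## 2 Recursive Kernels

**2.1 Definition.** A *history* $x$ is a finite or left-infinite sequence of symbols from a Borel set $U\subset\mathbb R^d$. Its most recent symbol is $x_0$, and $Sx$ is the history with that symbol removed. We work on a Borel set $X$ of nonempty histories that contains $Sx$ whenever $x\in X$ and $Sx$ is nonempty. Functions and kernels are set to zero on the empty history.

For kernels on $X$, we write $k\preceq k'$ if $k'-k$ is positive semidefinite, and $k^S(x,y)=k(Sx,Sy)$. Let $c_0,c_1,\dots$ be continuous positive semidefinite kernels on $U$, and put

$$F(u,v,s)=\sum_{p\ge0}c_p(u,v)s^p,\qquad (\mathcal Fk)(x,y)=F\big(x_0,y_0,k^S(x,y)\big).\tag{2.1}$$

By the Schur product theorem, $0\preceq k\preceq k'$ implies $0\preceq\mathcal Fk\preceq\mathcal Fk'$. The kernels $\kappa_t=\mathcal F^t(0)$ therefore increase with the recursion depth $t$. We assume that

$$q(x)=\lim_{t\to\infty}\kappa_t(x,x)<\infty\quad\text{for all }x\in X.$$

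Then $\kappa_t$ converges pointwise to the *recursive kernel* $\kappa$, and $\kappa=\mathcal F\kappa$.

Stability is measured by the slope of the recursion on the diagonal:

$$\chi=\sup_{x\in X}\sum_{p\ge1}p\,c_p(x_0,x_0)\,q(Sx)^{p-1}.\tag{2.2}$$

The edge of stability is $\chi=1$. Below it, we call $1/(1-\chi)$ the memory time. In section 5, we also use $\chi_2$, defined by equation 2.2 with the factor $p$ replaced by $p^2$.

**2.2 Data.** The input is described by a finite measure $\mu$ on $X$ such that

$$\mu(S^{-1}B)\le\mu(B)\ \text{ for all Borel }B\subset X,\qquad \int q\,d\mu<\infty.\tag{2.3}$$

The first condition holds for the law of any stationary process. It also holds for the counting measure on the $T$ prefixes of any finite time series.

We denote the integral operator of a kernel on $L^2(\mu)$ by the corresponding capital letter. For a finite series, this is the Gram matrix. Eigenvalues are listed in decreasing order and padded with zeros.

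The reproducing kernel Hilbert space of $\kappa$ is separable. If $\Phi$ is its feature map, the kernels $0\preceq k\preceq\kappa$ are exactly those of the form $\langle\Phi(x),Q\Phi(y)\rangle$ with $0\preceq Q\preceq I$. Pointwise convergence of $k$ is weak operator convergence of $Q$, so these kernels form a compact, convex, metrizable set. By dominated convergence, the following maps are continuous on it:

- $k\mapsto\mathcal Fk$;
- $k\mapsto K$, in operator norm;
- $k\mapsto k(\cdot,x)\in L^2(\mu)$, for each $x$.

**2.3 Examples.** We take the following kernels from Hermans and Schrauwen (2012).

- **Linear kernel.** Here $F=\sigma_i^2u\cdot v+\sigma^2s$, and $\chi=\chi_2=\sigma^2$. More generally, $\chi_2=\chi$ whenever $F$ is affine in $s$.

- **Polynomial kernel.** Here $F=(\sigma_i^2u\cdot v+\sigma^2s)^r$, and $\chi=r\sigma^2\sup q^{(r-1)/r}$.

- **Gaussian kernel.** With spectral radius $\rho$,
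$$F=\exp\big(-\|u-v\|^2/2\sigma_i^2\big)\exp\big(\rho^2(s-1)\big).$$
Let $q_*$ be the least solution of $q=e^{\rho^2(q-1)}$. Then $\chi\le\rho^2q_*\le1$ for every $\rho$, and $\chi<1$ if $\rho\ne1$. For $\rho>1$, starting the recursion at zero selects the solution with diagonal at most $q_*<1$. Since $\chi_2\le\rho^2+\rho^4$, we have $\chi_2<1$ for $\rho\le0.78$.

- **Arcsine kernel.** This is the infinite ESN with error function neurons. Its normalization is one scalar per time step, computed from the input $u_t$ by
$$g_t=1+2\Big(\sigma_i^2\|u_t\|^2+\sigma_b^2+\tfrac{2\sigma^2}{\pi}\arcsin(1-1/g_{t-1})\Big),$$
with $g=1$ before a finite series begins. We include $g_t$ in the symbol. Then
$$F\big((u,g),(v,g'),s\big)=\frac2\pi\arcsin\frac{2(\sigma_i^2u\cdot v+\sigma_b^2+\sigma^2s)}{\sqrt{gg'}}$$
has the form 2.1, because the arcsine has nonnegative Taylor coefficients. Differentiation gives $\chi\le\sup\rho^2/\sqrt{2g_t-1}$, with spectral radius $\rho=2\sigma/\sqrt\pi$. Hence $\chi\le1$ for all inputs if $\rho\le1$, and also for larger $\rho$ under sufficiently strong drive.

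## 3 Finite Reservoirs

**3.1 Definition.** Let $\psi_p$ be a feature map of $c_p$. One step of the infinite network expands a symbol $u$ and a state $z$ into

$$\Psi(u,z)=\bigoplus_{p\ge0}\psi_p(u)\otimes z^{\otimes p},\qquad \langle\Psi(u,z),\Psi(v,z')\rangle=F(u,v,z\cdot z').$$

An *$n$-dimensional reservoir* for $F$ is a system

$$z(t)=C\,\Psi\big(u_t,z(t-1)\big),\qquad z(t)\in\mathbb R^n,\tag{3.1}$$

in which $C$ is a fixed linear map with $\|C\|\le1$. We also allow a separable Hilbert space in place of $\mathbb R^n$.

For the linear kernel, equation 3.1 is a linear ESN with $n$ neurons. For a polynomial kernel, it is a polynomial system of the same degree. In general, $C$ has infinitely many entries; section 4.5 replaces it by finitely many weights when $\chi<1$.

**3.2 Fading Memory.** We call a state $z$ *admissible* at the history $x$ if $\|z\|^2\le q(x)$. The bound on $C$ makes the reservoir forget admissible initial states as the kernel recursion converges.

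**Lemma 1.**

*(a) Drive a reservoir with the last $t$ symbols of $x$, once from zero and once from any state admissible at $S^tx$. The squared distance between the final states is at most $2(q(x)-\kappa_t(x,x))$. Consequently, there is a unique admissible response $z(x)$ with $z(x)=C\Psi(x_0,z(Sx))$ for all $x$.*

*(b) The kernels $k(x,y)=z(x)\cdot z(y)$ of $n$-dimensional reservoirs are exactly the kernels of rank at most $n$ with*

$$0\preceq k\preceq\kappa,\qquad k\preceq\mathcal Fk.\tag{3.2}$$

*This includes $n=\infty$, so $\kappa$ is itself the kernel of a reservoir.*

**Proof.** (a) Admissible states remain admissible, because $F(x_0,x_0,q(Sx))=q(x)$. Lift an admissible state to a sphere by setting $\bar z=(z,\sqrt{q-\|z\|^2})$.

The next state is $\bar C\Psi(u,\bar z)$, where $\bar C$ discards the tensor entries that involve the added coordinate and then applies $C$. With $D=(I-\bar C^*\bar C)^{1/2}$, its lift is $(\bar C\Psi,\|D\Psi\|)$. The map $\Psi\mapsto(\bar C\Psi,\|D\Psi\|)$ preserves norms and, by the Cauchy–Schwarz inequality, does not decrease inner products. Thus an inner product $\omega$ between two lifted states becomes at least $F(u,u,\omega)$.

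Initially $\omega\ge0$, since one state is zero. Therefore $\omega\ge\kappa_t(x,x)$ at the end, and the squared distance is at most $2(q(x)-\omega)$. This bound shows that the states obtained by starting from zero ever further back form a Cauchy sequence. Their limit is a response, and the same bound gives uniqueness.

(b) Since $\|C\|\le1$, induction shows that the kernel obtained after $t$ steps from zero is $\preceq\kappa_t$. Hence $k\preceq\kappa$. The equation for the response gives $k\preceq\mathcal Fk$.

Conversely, factor a kernel satisfying equation 3.2 as $z(x)\cdot z(y)$. The inequality $k\preceq\mathcal Fk$ says that the assignment $\Psi(x_0,z(Sx))\mapsto z(x)$ extends to a linear contraction $C$. The inequality $k\preceq\kappa$ makes $z$ admissible. ∎

## 4 Optimal Reservoirs

**4.1 Main Result.** The principal components themselves need not come from a reservoir. For the linear kernel with $\sigma=\sigma_i=1$ and the series $(1,1,0)$, the Gram matrix is

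$$\begin{pmatrix}1&1&0\\1&2&1\\0&1&2\end{pmatrix}.$$

One linear neuron produces a multiple of $(1,1+b,b+b^2)$, and the first two rows show that this is never an eigenvector. Best approximations in operator norm are not unique, however, and one of them is always a reservoir.

**Theorem 1.** *Let $\mu$ satisfy equation 2.3, and suppose $\chi\le1$. Let $k(x,y)=\langle h(x),h(y)\rangle$ be the kernel of any reservoir for $F$, for example $k=\kappa$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. For every $n$, there is an $n$-dimensional reservoir for $F$, with response $z$ and kernel $\hat k$, such that*

$$K-\hat K\preceq\lambda_{n+1}I.\tag{4.1}$$

*For every readout $w$, there is a readout $\hat w\in\mathbb R^n$ with $\|\hat w\|\le\|w\|$ and*

$$\int\big(\langle w,h\rangle-\hat w\cdot z\big)^2d\mu\le\lambda_{n+1}\|w\|^2.\tag{4.2}$$

*No $n$ functions in $L^2(\mu)$ achieve a smaller constant. If $k=\kappa$, then also $\hat K\preceq K$ and $\|K-\hat K\|=\lambda_{n+1}$.*

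A direct estimate for repeated projection adds a new error at every step and loses a factor equal to the memory time. We instead fix an error budget $\lambda$ and show that neither a time step nor a suitable reduction to rank $n$ exceeds it.

**4.2 One Time Step.**

**Lemma 2.** *Let $0\preceq k,k'\preceq\kappa$ and $K-K'\preceq\lambda I$, with $\lambda\ge0$. Then the operator of $\mathcal Fk-\mathcal Fk'$ is $\preceq\chi\lambda I$.*

**Proof.** With all products taken pointwise,

$$\mathcal Fk-\mathcal Fk'=m\,(k^S-k'^S),\qquad m=\sum_{p\ge1}m_p,\qquad m_p=c_p\sum_{j=0}^{p-1}(k^S)^j(k'^S)^{p-1-j}.\tag{4.3}$$

The kernel $m$ is positive semidefinite, and $m(x,x)\le\chi$. Write $m(x,y)=\sum_ja_j(x)a_j(y)$, and define $\Gamma:L^2(\mu;\ell^2)\to L^2(\mu)$ by

$$(\Gamma\varphi)(x)=\sum_ja_j(x)\varphi_j(Sx).$$

The Cauchy–Schwarz inequality and equation 2.3 give $\|\Gamma\|^2\le\chi$. Expanding $k(x,y)=\sum_if_i(x)f_i(y)$ shows that the operator of $mk^S$ is $\Gamma(K\otimes I)\Gamma^*$, and likewise for $k'$. The difference is

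$$\Gamma\big((K-K')\otimes I\big)\Gamma^*\preceq\lambda\Gamma\Gamma^*\preceq\chi\lambda I.\qquad∎$$

**4.3 Removing Dimensions.** Fix a number $\lambda>\lambda_{n+1}$ that is not an eigenvalue of $K$, and set

$$M=K-\lambda I,\qquad \mathcal C=\{k':0\preceq k'\preceq\kappa,\ K'\succeq M\}.$$

The set $\mathcal C$ consists of the kernels within the budget. It is compact and convex, and it contains $k$. The operator $M$ is invertible and has at most $n$ positive eigenvalues.

For matrices, the algebra in the next lemma is related to the descriptions of low-rank approximants by van der Veen (1996) and of maximal lower bounds by Stott (2016).

**Lemma 3.** *There is a continuous map $\mathcal R:\mathcal C\to\mathcal C$ such that $\mathcal Rk'\preceq k'$ and $\mathcal Rk'$ has rank at most $n$.*

**Proof.** Let $P=2K'-M$. This is the sum of the positive operators $K'$ and $K'-M$. A null vector of $P$ would be annihilated by both, and hence by $M$. So $P$ is injective, and since $P-\lambda I$ is compact, it is invertible. Put $J=P^{-1/2}MP^{-1/2}$.

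Write $k'(x,y)=\langle\alpha(x),\alpha(y)\rangle$ and $Ag=\int g\alpha\,d\mu$, so that $A^*A=K'$. For $Y=AP^{-1/2}$,

$$Y^*Y=\tfrac12(I+J)\preceq I,$$

where the inequality follows from $K'\preceq P$. Since $J$ is congruent to $M$, at most $n$ eigenvalues of the compact operator $Y^*Y$ exceed $1/2$.

Let $r(s)=\max(2-1/s,0)$, with $r(0)=0$. Then $r(YY^*)$ is a positive contraction of rank at most $n$. Define

$$(\mathcal Rk')(x,y)=\langle\alpha(x),r(YY^*)\alpha(y)\rangle.$$

This kernel has rank at most $n$ and lies between $0$ and $k'$. Because $s\,r(s)=\max(2s-1,0)$, its operator is

$$A^*r(YY^*)A=P^{1/2}J_+P^{1/2}\succeq P^{1/2}JP^{1/2}=M,\tag{4.4}$$

where $J_+$ is the positive part of $J$. Thus $\mathcal Rk'\in\mathcal C$.

Finally, $\tilde r(s)=r(s)/s$ extends continuously to zero, and

$$(\mathcal Rk')(x,y)=\Big\langle P^{-1/2}k'(\cdot,x),\ \tilde r\big(\tfrac12(I+J)\big)P^{-1/2}k'(\cdot,y)\Big\rangle.$$

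This expression depends only on $k'$, and it is continuous by section 2.2. ∎

**4.4 Closing the Loop.** Alternating the two lemmas gives a system whose weights change at every step. A fixed point makes them constant.

**Proof of Theorem 1.** Let $k'\in\mathcal C$. By lemma 2 and $\mathcal Fk\succeq k$,

$$\text{the operator of }\mathcal Fk'\text{ is }\succeq K-\chi\lambda I\succeq M.\tag{4.5}$$

Also $0\preceq\mathcal Fk'\preceq\mathcal F\kappa=\kappa$. Hence $\mathcal F$ maps $\mathcal C$ into itself.

By the Schauder–Tychonoff theorem, $\mathcal R\mathcal F$ has a fixed point $\hat k_\lambda\in\mathcal C$. It has rank at most $n$ and satisfies

$$\hat k_\lambda\preceq\mathcal F\hat k_\lambda,\qquad K-\hat K_\lambda\preceq\lambda I.$$

Let $\lambda\downarrow\lambda_{n+1}$ along a sequence for which $\hat k_\lambda$ converges. The rank bound and both inequalities pass to the limit $\hat k$. By lemma 1, $\hat k$ is the kernel of an $n$-dimensional reservoir. This proves equation 4.1.

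Let $Hw=\langle w,h(\cdot)\rangle$ and $\hat H\hat w=\hat w\cdot z(\cdot)$. Equation 4.1 reads $HH^*\preceq\hat H\hat H^*+\lambda_{n+1}I$. The lemma of Douglas (1966) states that $AA^*\preceq BB^*$ implies $A=BD$ for a contraction $D$. It gives

$$H=\hat HD_1+\sqrt{\lambda_{n+1}}\,D_2$$

with contractions $D_1$ and $D_2$. Taking $\hat w=D_1w$ proves equation 4.2.

For optimality, we may assume $\lambda_{n+1}>0$. Given any $n$ functions, the span of the first $n+1$ eigenfunctions of $K$ contains a unit vector $g$ orthogonal to all of them. For $w=H^*g/\|H^*g\|$, the distance from $Hw$ to their span is at least $\langle g,Hw\rangle\ge\sqrt{\lambda_{n+1}}$.

Applied to the coordinates of $z$, the same choice of $g$ gives $\|K-\hat K\|\ge\lambda_{n+1}$. If $k=\kappa$, then $\hat K\preceq K$ by lemma 1, so equality holds. ∎

**4.5 Counting Neurons.** We now realize the optimal reservoir as a network

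$$a_i(t)=F\big(v_i,u_t,[Wa(t-1)]_i\big),\qquad i=1,\dots,N.\tag{4.6}$$

If $F(u,v,s)=f(u\cdot v+s)$, this is the classical equation $a(t)=f(Wa(t-1)+Vu_t)$. For the arcsine kernel, the neurons have arcsine activations and share the gain $g_t^{-1/2}$. Define the effective dimension

$$d_{\rm eff}(\ell)=\sum_i\frac{\lambda_i}{\lambda_i+\ell}.$$

**Theorem 2.** *In theorem 1, suppose $k=\kappa$, $\chi<1$, and $\lambda_{n+1}>0$. The reservoir can be chosen so that $z(t)=Ba(t)$ for a matrix $B$, where $a$ follows equation 4.6, $W$ has rank at most $n$, and*

$$N\le C_0\,d_{\rm eff}\big((1-\chi)\lambda_{n+1}\big)\le\frac{C_0}{1-\chi}\,d_{\rm eff}(\lambda_{n+1}).$$

*Here $C_0$ is an absolute constant.*

If $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, or $\lambda_i\asymp e^{-\beta i}$, then $N=O(n/(1-\chi))$.

**Proof.** We use theorem 1 of Dolbeault et al. (2023). It provides an absolute integer $c$ such that, for a separable reproducing kernel Hilbert space of finite trace and every $b\ge1$, the infimal squared worst-case $L^2$ error of linear recovery of the unit ball from $cb$ point values is at most $b^{-1}\sum_{i>b}\lambda_i$.

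Put $\ell=(1-\chi)\lambda_{n+1}$ and $b=\lceil4d_{\rm eff}(\ell)\rceil\le6d_{\rm eff}(\ell)$. At most $2d_{\rm eff}(\ell)$ eigenvalues exceed $\ell$, and the others sum to at most $2\ell\,d_{\rm eff}(\ell)$. The quoted bound is therefore at most $\ell/2$. Hence there are histories $\xi^1,\dots,\xi^N$, with $N=cb$, such that

$$\sup\big\{\|g\|^2_{L^2(\mu)}:\ \|g\|_\kappa\le1,\ g(\xi^i)=0\text{ for all }i\big\}<\ell.\tag{4.7}$$

For $\eta>0$, define the regularized Nyström approximation

$$(\mathcal Nk')(x,y)=k'(x,\xi)\big(k'(\xi,\xi)+\eta I\big)^{-1}k'(\xi,y).$$

It is continuous in $k'$, and $0\preceq\mathcal Nk'\preceq k'$. For a finitely supported signed measure $\nu$, the quadratic form of $k'-\mathcal Nk'$ at $\nu$ equals

$$\min_{\beta\in\mathbb R^N}\ \iint k'\,d\nu_\beta\,d\nu_\beta+\eta\|\beta\|^2,\qquad \nu_\beta=\nu-\sum_i\beta_i\delta_{\xi^i}.$$

Thus $k'\preceq\kappa$ implies $k'-\mathcal Nk'\preceq\kappa-\mathcal N\kappa$. As $\eta\downarrow0$, the operator norm of $\kappa-\mathcal N\kappa$ tends to the left side of equation 4.7. Fix $\eta$ so that this norm is below $\ell$.

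By equation 4.5, the operator of $\mathcal N\mathcal Fk'$ is $\succeq K-(\chi\lambda+\ell)I\succeq M$ for every $k'\in\mathcal C$. We can therefore repeat section 4.4 with $\mathcal R\mathcal N\mathcal F$. The resulting kernel $\hat k(x,y)=z(x)\cdot z(y)$ satisfies equation 4.1 and $\hat k\preceq\mathcal N\mathcal F\hat k$.

Set $G=(\mathcal F\hat k)(\xi,\xi)$ and

$$a_i(x)=(\mathcal F\hat k)(\xi^i,x)=F\big(\xi^i_0,x_0,z(S\xi^i)\cdot z(Sx)\big).$$

The kernel $\mathcal N\mathcal F\hat k$ has feature map $(G+\eta I)^{-1/2}a(x)$. Hence $z=Ba$, where $B=B_0(G+\eta I)^{-1/2}$ and $\|B_0\|\le1$. Equation 4.6 follows with $v_i=\xi^i_0$ and with $z(S\xi^i)^{\mathsf T}B$ as the $i$th row of $W$.

This network is of the form 3.1. Indeed, taking inner products with the vectors $\Psi(\xi_0^i,z(S\xi^i))$, whose Gram matrix is $G$, and then applying $B$ is a contraction. ∎

## 5 Stability Analysis and Construction

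In this section, the data are the $T$ prefixes of a finite series, and $k=\kappa$. Kernels are $T\times T$ matrices, and $\circ$ denotes entrywise products and powers.

**5.1 Beyond the Edge of Stability.** The threshold in theorem 1 cannot be raised.

**Proposition 1.** *For the linear kernel with $\sigma_i=1$ and $\chi=\sigma^2>1$, and the series $(1,0,\dots,0)$ of length $T>n$, every $n$-dimensional reservoir of the form 3.1 satisfies*

$$\|K-\hat K\|\ge(1-n/T)\,\chi^n\lambda_{n+1}.$$

**Proof.** Here $K=\operatorname{diag}(1,\chi,\dots,\chi^{T-1})$, so $\lambda_{n+1}=\chi^{T-1-n}$. A reservoir has the form $z(t)=\sigma Az(t-1)+bu_t$, with $AA^{\mathsf T}+bb^{\mathsf T}\preceq I$. Iterating this inequality and taking traces gives $\sum_{j<T}\|A^jb\|^2\le n$. The terms do not increase, so $\hat K_{TT}\le\chi^{T-1}n/T$. Comparing with $K_{TT}=\chi^{T-1}$ proves the claim. ∎

**5.2 Convergence of the Iteration.** The fixed-point argument suggests iterating

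$$K_0=K,\qquad K_{j+1}=\mathcal R\mathcal FK_j.\tag{5.1}$$

By equation 4.4, one step needs $T^2$ evaluations of $F$, two symmetric eigendecompositions, and a few matrix products.

We use the Thompson metric $d(P,Q)$ on positive definite matrices, which is the least $\Delta$ with $e^{-\Delta}P\preceq Q\preceq e^{\Delta}P$. Contraction in such invariant metrics is a familiar tool for Riccati equations (Bougerol, 1993). We also use the geometric means

$$P\#_sQ=P^{1/2}(P^{-1/2}QP^{-1/2})^sP^{1/2},\qquad 0\le s\le1.$$

They are monotone, commute with congruence and inversion, and are bounded above by $(1-s)P+sQ$ (Bhatia, 2007).

**Theorem 3.** *Suppose $\chi_2<1$, and let $\lambda>\lambda_{n+1}$ have distance $\delta>0$ from the spectrum of $K$. Iteration 5.1 converges to the Gram matrix $\hat K$ of an $n$-dimensional reservoir with $0\preceq K-\hat K\preceq\lambda I$. For $j\ge1$,*

$$d(2K_j-M,\ 2\hat K-M)\le2\,\chi_2^{(j-1)/2}\log\frac{\lambda_1+\lambda}{\delta}.$$

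**Proof.** If $\chi_2=0$, then $\mathcal F$ is constant. So let $\theta=\sqrt{\chi_2}>0$, and define

$$\mathcal P=\{P\succ0:\ P=MP^{-1}M,\ P\preceq K+\lambda I\}.$$

The eigenvalues of its members lie between $\delta^2/(\lambda_1+\lambda)$ and $\lambda_1+\lambda$. Hence $\mathcal P$ is compact, with diameter at most $2\log((\lambda_1+\lambda)/\delta)$.

For $P\in\mathcal P$, the matrix $J=P^{-1/2}MP^{-1/2}$ satisfies $J^2=I$. Therefore the matrices

$$L=\tfrac12(P+M),\qquad E=K-L,\qquad \lambda I-E=\tfrac12(P-M)$$

are all positive semidefinite, and $L\in\mathcal C$. Put

$$L'=\mathcal FL,\qquad E'=K-L'\succeq0,\qquad P'=2L'-M.$$

By equation 4.4, one step of the iteration sends $P$ to

$$\Theta(P)=P'^{1/2}\big|P'^{-1/2}MP'^{-1/2}\big|P'^{1/2}=P'\#_{1/2}(MP'^{-1}M).$$

This matrix lies in $\mathcal P$. The same formula shows that $2K_1-M\in\mathcal P$. By monotonicity of the mean, the map $P'\mapsto\Theta(P)$ does not increase distances. It remains to show that $P\mapsto P'$ contracts them by $\theta$.

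Take $P_0,P_1\in\mathcal P$ at distance $\Delta$. The listed properties of the mean keep the path $P=P_0\#_sP_1$ in $\mathcal P$. Its normalized velocity $Z=P^{-1/2}\dot PP^{-1/2}$ has norm $\Delta$.

Differentiating $P=MP^{-1}M$ gives $Z=-JZJ$. Thus $Z$ is block off-diagonal with respect to the projections $(I\pm J)/2$. Using $2ab\le\tau a^2+b^2/\tau$, we obtain

$$\pm\dot P\preceq\Delta\big(\tau L+\tau^{-1}(\lambda I-E)\big)\quad\text{for every }\tau>0.\tag{5.2}$$

Since $\chi<\infty$, we may differentiate $\mathcal F$ term by term:

$$\dot P'=\sum_{p\ge1}p\,c_p\circ(L^S)^{\circ(p-1)}\circ\dot P^S.$$

Let $m_p$ be as in equation 4.3 for the pair $K,L$. Then $p\,c_p\circ(L^S)^{\circ(p-1)}\preceq m_p$. Applying equation 5.2 to the $p$th term with $\tau=\theta/p$ gives

$$\pm\dot P'\preceq\Delta\Big(\theta L'+\theta^{-1}\sum_pp\,m_p\circ(\lambda I-E)^S\Big).$$

The diagonal of $\sum_pp\,m_p$ is at most $\chi_2=\theta^2$. Moreover, $\sum_pp\,m_p\circ E^S\succeq m\circ E^S=E'$. Hence

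$$\pm\dot P'\preceq\Delta\big(\theta L'+\theta\lambda I-\theta^{-1}E'\big)\preceq\theta\Delta\,(L'+\lambda I-E')=\theta\Delta P'.$$

Integrating the derivative of $\log\langle v,P'v\rangle$ for each $v\neq0$ gives $d(P_0',P_1')\le\theta\Delta$.

Banach's theorem now yields the limit and the rate. The limit satisfies $\hat K=\mathcal R\mathcal F\hat K$, so lemmas 3 and 1 make it the Gram matrix of a reservoir. ∎

**5.3 The Whole Stable Regime.** For affine recursions, theorem 3 applies whenever $\chi<1$. We can therefore treat any stable recursion by successive linearization, at some cost in size. The method is a low-rank version of Newton's iteration for monotone polynomial systems (Etessami, Stewart, & Yannakakis, 2012).

**Theorem 4.** *Suppose $\chi<1$ and $0<\lambda<\lambda_1$. At most $\lceil\log_{4/3}(\lambda_1/\lambda)\rceil$ applications of theorem 3, each to an affine recursion with contraction factor at most $\sqrt\chi$, produce a reservoir with $0\preceq K-\hat K\preceq4\lambda I$ and dimension at most*

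$$\sum_{\lambda_i>\lambda}\big\lceil\log_{4/3}(\lambda_i/\lambda)\big\rceil.$$

For a power-law spectrum and $\lambda=\lambda_{n+1}$, this dimension is $O(n)$.

**Proof.** Let $\ell_j=(4/3)^j\lambda$. Suppose that $L$ satisfies equation 3.2 and that $E=K-L$ has norm at most $4\ell_{j+1}$. We can start with $L=0$ and $j+1=\lceil\log_{4/3}(\lambda_1/\lambda)\rceil$. Define

$$m^0=\sum_{p\ge1}p\,c_p\circ(L^S)^{\circ(p-1)},\qquad \mathcal DZ=m^0\circ Z^S,\qquad B=\mathcal FL-L\succeq0.$$

The map $\mathcal D$ preserves order and is nilpotent. Let $D$ solve $D=B+\mathcal DD$.

Take $m$ from equation 4.3 for the pair $K,L$. Then $m\succeq m^0$ and $E=B+m\circ E^S$, so

$$E-D=\sum_{i\ge0}\mathcal D^i\big[(m-m^0)\circ E^S\big]\succeq0.$$

Each diagonal entry $m_{tt}$ is the average of the convex function $\partial_sF(u_t,u_t,\cdot)$ over an interval. The values at its end points are $m^0_{tt}$ and at most $1$. Therefore $m_{tt}-m^0_{tt}\le(1-m^0_{tt})/2$, and

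$$(m-m^0)\circ E^S\preceq\tfrac12\|E\|\,(I-\mathcal DI).$$

The series telescopes, giving $E-D\preceq\frac12\|E\|I\preceq\frac83\ell_jI$.

Now $D$ is the recursive kernel of an affine recursion whose symbols are the time indices, with $c_0=B$ and $c_1=m^0$. Its slope is at most $\chi$. Apply theorem 3 with a tolerance in $(\ell_j,\frac43\ell_j]$ that is not an eigenvalue of $D$. We obtain $\hat D$ with

$$0\preceq\hat D\preceq B+\mathcal D\hat D,\qquad D-\hat D\preceq\tfrac43\ell_jI.$$

Since $D\preceq E\preceq K$, the rank of $\hat D$ is at most $\#\{i:\lambda_i>\ell_j\}$.

The binomial expansion gives

$$L+\hat D\preceq\mathcal FL+\mathcal D\hat D\preceq\mathcal F(L+\hat D),$$

and we have $0\preceq K-L-\hat D\preceq4\ell_jI$. Replace $L$ by $L+\hat D$ and continue down to $j=0$. Summing the ranks and applying lemma 1 completes the proof. ∎

## 6 Optimal Reservoirs for Applications

**6.1 Recurrent Kernel Machines.** The reservoir is chosen without any targets, and it serves all of them. Consider a finite series with targets $y=y^*+\varepsilon$, where the noise has mean zero and covariance $\varsigma^2I$. Ridge regression with Gram matrix $K$ and regularization $\gamma>0$ estimates $y^*$ with expected squared error

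$$\mathcal E(K)=\|\gamma(K+\gamma I)^{-1}y^*\|^2+\varsigma^2\sum_i\Big(\frac{\lambda_i}{\lambda_i+\gamma}\Big)^2.$$

For $k=\kappa$ and $\chi\le1$, the reservoir of theorem 1 satisfies

$$\mathcal E(\hat K)\le(1+\lambda_{n+1}/\gamma)^2\,\mathcal E(K)\quad\text{for every }y^*.$$

The argument is the usual one for low-rank approximations (Bach, 2013). The variance term does not increase, because $\hat K\preceq K$. The bias term is controlled by

$$(\hat K+\gamma I)^{-1}=\big[I+(\hat K+\gamma I)^{-1}(K-\hat K)\big](K+\gamma I)^{-1}.$$

**6.2 Unseen Input.** By lemma 1, the inequality $\hat k\preceq\kappa$ also holds away from the training data. Thus $\kappa-\hat k=\langle\Phi,Q\Phi\rangle$ with $0\preceq Q\preceq I$. Under any measure $\nu$ with $\int q\,d\nu<\infty$, the operator norm of this difference is

$$\|Q^{1/2}\Sigma_\nu Q^{1/2}\|,\qquad \Sigma_\nu=\int\Phi\otimes\Phi\,d\nu.$$

If $\Sigma_\nu\preceq a\Sigma_\mu+bI$ with $a,b\ge0$, the optimal reservoir for $\kappa$ and $\mu$ therefore has error at most $a\lambda_{n+1}+b$ under $\nu$. Generalization requires only that the training data estimate the covariance of the infinite state.

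**6.3 Nonlinear Model Reduction.** Theorem 1 also applies to systems that were not derived from a kernel.

**Corollary 1.** *Consider a system of any dimension,*

$$h(t)=\sum_{j,p\ge0}G_{jp}\big(u_t^{\otimes j}\otimes h(t-1)^{\otimes p}\big),\qquad \sum_{j,p}\|G_{jp}\|\le1,\qquad \sum_{j,p}p\,\|G_{jp}\|\le1,$$

*started from zero in the infinite past and driven by a stationary input with $\|u_t\|\le1$. Let $\lambda_i$ be the eigenvalues of $\mathbb E[h\otimes h]$. For every $n$, there is a system with $n$ states, containing only degrees $(j,p)$ present in the original, whose linear outputs reproduce every output $\langle w,h\rangle$ with mean squared error at most $\lambda_{n+1}\|w\|^2$. No system with $n$ states and linear outputs achieves a smaller constant.*

**Proof.** Take $c_p(u,v)=\sum_j\|G_{jp}\|(u\cdot v)^j$. The two conditions give $q\le1$ and $\chi\le1$. The system has the form 3.1, where $C$ is the row of blocks $G_{jp}/\|G_{jp}\|^{1/2}$ over the nonzero terms. We have $\|C\|^2\le\sum\|G_{jp}\|\le1$, so theorem 1 applies. ∎

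## 7 Conclusion

We have answered the question of how well a finite, data-dependent reservoir can approximate a stable recursive kernel in operator norm. For power-series recursions with $\chi\le1$, a reservoir with $n$ states is exactly as accurate as $n$ principal components. For $\chi>1$, reservoirs of the same form can be worse by a factor exponential in $n$. The edge of stability is thus also the limit of this guarantee.

Three questions remain open. First, the exactly optimal reservoir exists for all $\chi\le1$, but we have proved convergence of iteration 5.1 only for $\chi_2<1$. Second, the number of states does not depend on the memory time, while our bound on the number of neurons does, and we do not know whether it must. Third, those neurons use the nonlinearity of the kernel, and it would be useful to obtain the same count with hyperbolic tangent or error function neurons.
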